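\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\V}{\mathcal V}
\renewcommand{\S}{\mathcal S}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathcal D}
\newcommand{\bt}{\mathbf t}
\newcommand{\bp}{\mathbf p}
\newcommand{\bg}{\boldsymbol\gamma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\DeclareMathOperator{\Bin}{Bin}

\title{Counting sufficient control sets in super-modular games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a finite super-modular game with binary actions, a set of players is a sufficient control set if forcing it to play $1$ allows everybody else to follow by best responses. We ask how few such sets a game can have. We prove that their generating polynomial is at least a product of one factor per player, determined by her best response rule alone. Consider a coordination game on an unweighted directed graph, where player $i$ needs $r_i$ of her $d_i$ out-neighbors. Then targeting the players independently, with probabilities $p_i\in(0,1)$, succeeds with probability at least
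$$\prod\nolimits_i\PP\big(\Bin(d_i+1,p_i)\ge r_i\big)^{1/(d_i+1)}\,.$$
When $1\le r_i\le d_i$, equality holds exactly for disjoint unions of homogeneous cliques. With $n$ players, arbitrary nonnegative weights, and thresholds at most $1/2$, there are at least $3^{n/2}$ sufficient control sets, and this is tight for even $n$. Finally, we turn the bound into a one-round distributed sampling algorithm. It shows that, among regular graphs of fixed degree and common threshold, disjoint cliques have the fewest sufficient control sets of each size, up to a factor $e^{o(n)}$.
\end{abstract}

\section{Introduction}

If the players to be targeted in a game of strategic complements are picked at random, how unlikely can it be that they tip everybody else from action $0$ to action $1$? Put differently, how few successful target sets can a game have? We answer with a lower bound that holds for every finite super-modular game with binary actions. For coordination games on unweighted graphs it is an explicit function of the degrees and thresholds, and it is attained by disjoint cliques.

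The question comes from the work of Como, Durand, and Fagnani \cite{CDF}, who call the successful sets \emph{sufficient control sets}. They search for a smallest one by means of a reversible Markov chain, whose stationary distribution gives each sufficient control set $\S$ the mass
\begin{equation}\label{eq:mu}
\mu^\eps(\S)=\eps^{|\S|}/K_\eps\,,
\end{equation}
where $K_\eps$ is the normalizing constant. Their guarantee concerns the limit $\eps\to0$, whereas their simulations use $\eps=0.3$. For fixed $\eps$ the existence of a small sufficient control set is not enough: there must be many of them, or the larger sets will outweigh them. What is needed is a lower bound on $K_\eps$. This is also the question we began with, since $K_\eps/(1+\eps)^n$ is the probability of success when each of the $n$ players is targeted independently with probability $\eps/(1+\eps)$.

The basic examples are network coordination games \cite{Morris}. On an unweighted graph, player $i$ is willing to play $1$ once $r_i$ of her $d_i$ neighbors do. There is then always a sufficient control set of size at most
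\begin{equation}\label{eq:ABW}
\sum\nolimits_i r_i/(d_i+1)\,,
\end{equation}
obtained by ordering the players at random and targeting those who have fewer than $r_i$ earlier neighbors \cite{ABW,Reichman}. This extends the Caro--Wei bound for independent sets and the bound of Alon, Kahn, and Seymour \cite{AKS} for induced degenerate subgraphs. These are existence results, and do not count the sets.

Random targeting has been studied under the name of bootstrap percolation, mostly on specific graphs. For random regular graphs, its critical probability is determined in \cite{BP}, and the number of successful sets is investigated in \cite{GS} by the non-rigorous cavity method. On an arbitrary graph, one can ask that every untargeted player have $r_i$ targeted neighbors and apply Harris's inequality. For positive thresholds and a small targeting probability $p$, this gives only a bound of order $p^n$.

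A sharp counting theory exists for one choice of thresholds. If the graph is undirected and $r_i=d_i$, sufficient control sets are the complements of independent sets. Cutler and Radcliffe \cite{CR} proved that disjoint cliques minimize their number among regular graphs. Sah, Sawhney, Stoner, and Zhao \cite{SSSZ} extended this to all degree sequences. Lee and Seo \cite{LS1} allowed a separate weight $\lambda_i\ge0$ at each node:
\begin{equation}\label{eq:LS}
\sum_{\mc I\text{ independent}}\ \prod_{i\in\mc I}\lambda_i\ \ge\ \prod_i\big(1+(d_i+1)\lambda_i\big)^{1/(d_i+1)}\,.
\end{equation}
They later treated all antiferromagnetic spin systems \cite{LS2}. These results are the closest to ours. They concern pairwise interactions along the links of an undirected graph, whereas sufficiency is in general not a local constraint. Already for $r_i=d_i-1$, it requires the untargeted players to contain no cycle of any length.

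We make three contributions. First, we prove a product lower bound for all finite super-modular games with binary actions (Theorem \ref{thm:main}). Second, we make it explicit for network coordination games (Theorems \ref{thm:graph} and \ref{thm:weighted}). On unweighted directed graphs it has \eqref{eq:ABW} as a limit and \eqref{eq:LS} as a special case. To our knowledge it is new even for induced forests in regular graphs. Third, we give a distributed algorithm whose output has the entropy that the bound calls for (Theorem \ref{thm:alg}). When each player influences few others, this lets us count the sets of a prescribed size (Theorem \ref{thm:size}).

The proof follows the generating polynomial along a curve on which all the players' factors shrink at the same rate. Several ingredients have precedents. Individual weights are used to support an induction in \cite{LS2}. Taking a geometric mean over all choices of the removed element recalls Schrijver's proof of Br\'egman's theorem \cite{Schrijver}. Our inductive step can be read as a comparison principle for the equation $\prod_j\partial_ju=g$, which arises in a different context in \cite{CEH}. The algorithm refines the random ordering behind \eqref{eq:ABW}, and the passage from entropy to counting is a blowing-up argument in the manner of \cite{AGK}.

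Section \ref{sec:model} sets up the problem and defines the factors. Section \ref{sec:bound} proves the general bound, and Section \ref{sec:networks} applies it to networks and to the distribution \eqref{eq:mu}. Section \ref{sec:alg} contains the algorithm, and Section \ref{sec:conclusion} lists what remains open.

As for notation, vectors are in bold face, $t^+=\max\{t,0\}$, and $\partial_j$ is the partial derivative in the $j$-th variable. Logarithms are natural, $H$ is the Shannon entropy, and $\Bin(m,p)$ is a binomial random variable. Empty products equal $1$.

\section{Problem formulation and basic properties}\label{sec:model}

Let $\Gamma$ be a game with a set $\V$ of $n$ players, actions $\{0,1\}$, and utilities $u_i$. We assume throughout that it is \emph{super-modular}, that is, $u_i(1,\mathbf x_{-i})-u_i(0,\mathbf x_{-i})$ is non-decreasing in $\mathbf x_{-i}$ for every $i$. We do not need the all-$0$ and all-$1$ profiles to be equilibria.

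A \emph{rule} on a finite set $\D$ is a non-decreasing map $f:2^{\D}\to\{0,1\}$. The rule $f_i$ of player $i$ is defined on $\V\setminus\{i\}$. It has $f_i(\S)=1$ exactly when $1$ is a best response for $i$ to the profile in which $\S$ plays $1$ and the others play $0$. Every family of rules comes from a super-modular game: take $u_i=x_i(2f_i-1)$.

\begin{definition}
A set $\S\subseteq\V$ is a \emph{sufficient control set} if $\V\setminus\S$ can be listed as $i_1,\dots,i_m$ so that $f_{i_h}(\S\cup\{i_1,\dots,i_{h-1}\})=1$ for every $h$.
\end{definition}

This agrees with the definition in \cite{CDF}, by Lemma 1 there. As rules are non-decreasing, supersets of sufficient control sets are sufficient. Let $\mc Z$ be the family of sufficient control sets and put
$$K(\bt)=\sum_{\S\in\mc Z}\ \prod_{i\in\S}t_i\,.$$
Thus $K_\eps=K(\eps,\dots,\eps)$ and $|\mc Z|=K_1$. If each player $i$ is targeted independently with probability $p_i\in(0,1)$, the targeted set is sufficient with probability
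\begin{equation}\label{eq:P}
P(\bp)=\frac{K(\bt)}{\prod_i(1+t_i)}\,,\qquad t_i=\frac{p_i}{1-p_i}\,.
\end{equation}

For a rule $f$ on $\D$ and $j\in\D$, let $f^j$ be the rule on $\D\setminus\{j\}$ given by $f^j(\S)=f(\S\cup\{j\})$. \emph{Freezing} player $j$ at action $1$ produces a game $\Gamma^j$ on $\V\setminus\{j\}$ with rules $f_i^j$. We write $K^j$ for its polynomial, viewed as a function of $\bt$ that does not depend on $t_j$.

\begin{lemma}\label{lem:freeze}
For every player $j$, we have $\partial_jK=K^j$. If $f_j(\emptyset)=1$, then $K=(1+t_j)K^j$.
\end{lemma}
\begin{proof}
Let $\S\subseteq\V\setminus\{j\}$. By definition, $\S$ is sufficient in $\Gamma^j$ if and only if $\S\cup\{j\}$ is sufficient in $\Gamma$. If $f_j(\emptyset)=1$, this is also equivalent to $\S$ being sufficient in $\Gamma$, because $j$ can be listed first.
\end{proof}

We now attach a function of one variable to each rule, by recursion on the size of the underlying set.

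\begin{definition}\label{def:factor}
Let $f$ be a rule on a set $\D$ of size $d\ge0$, and let $a_f=-f(\emptyset)$. The \emph{factor} of $f$ is the function $F_f:[a_f,\infty)\to[0,\infty)$ given by
$$F_f(t)^{d+1}=(d+1)\int_{a_f}^t\ \prod_{j\in\D}F_{f^j}(x)\,dx\,.$$
\end{definition}

The integrand is defined because $a_{f^j}\le a_f$. By induction on $d$, the factor is continuous and strictly increasing, vanishes at $a_f$, and is continuously differentiable on $(a_f,\infty)$, where
\begin{equation}\label{eq:ode}
F_f^{\,d}\,F_f'=\prod_{j\in\D}F_{f^j}>0\,.
\end{equation}
Negative arguments occur only when $f\equiv1$, and are a convenience for the proofs. We call $j$ \emph{irrelevant} to $f$ if $f(\S\cup\{j\})=f(\S)$ for all $\S$.

\begin{lemma}\label{lem:factor}
Let $f$ be a rule on a set $\D$ of size $d$.
\begin{enumerate}
\item[(i)] If $f\equiv1$, then $F_f(t)=1+t$.
\item[(ii)] If $l\in\D$ is irrelevant to $f$, then $F_f=F_{f^l}$.
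\item[(iii)] If $f(\S)=1$ exactly when $|\S|\ge r$, where $0\le r\le d$, then
$$F_f(t)^{d+1}=\sum_{m=r}^{d+1}\binom{d+1}{m}t^m\,.$$
\end{enumerate}
\end{lemma}
\begin{proof}
Each part is an induction on $d$.

(i) The integrand is $(1+x)^d$ and $a_f=-1$.

(ii) Put $g=f^l$, so that $a_g=a_f$. For $j\ne l$, the element $l$ is irrelevant to $f^j$, and so $F_{f^j}=F_{g^j}$. By \eqref{eq:ode} applied to $g$, the integrand is $F_g\prod_{j\ne l}F_{g^j}=F_g^{\,d}F_g'$. Integration gives $F_f^{d+1}=F_g^{d+1}$.

(iii) Denote the sum by $\kappa_{d+1,r}(t)$. The case $r=0$ is (i). For $r\ge1$, the integrand is $\kappa_{d,r-1}$, and we have $\kappa_{d+1,r}'=(d+1)\kappa_{d,r-1}$ and $\kappa_{d+1,r}(0)=0$.
\end{proof}

\section{A product lower bound}\label{sec:bound}

Write $F_i=F_{f_i}$ and
$$Q(\bt)=\prod_{i\in\V}F_i(t_i)\,,$$
and let $Q^j$ be the corresponding product for $\Gamma^j$. We call $\bt$ \emph{admissible} if $t_i>a_{f_i}$ for all $i$. Every positive vector is admissible. Deleting the $j$-th entry of an admissible vector gives an admissible vector for $\Gamma^j$.

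\begin{theorem}\label{thm:main}
In every finite super-modular game with binary actions, $K(\bt)\ge Q(\bt)$ for all admissible $\bt$, and in particular for all positive $\bt$.
\end{theorem}

To prove this, fix an admissible $\bt$ and define a curve $\bg(\tau)$ by
\begin{equation}\label{eq:curve}
F_i(\gamma_i(\tau))=\tau F_i(t_i)\,,\qquad i\in\V,\quad 0\le\tau\le1\,.
\end{equation}
The curve is continuous, with $\gamma_i(0)=a_{f_i}$ and $\bg(1)=\bt$. On $(0,1]$ it is admissible and continuously differentiable, and $\dot\gamma_i=F_i(t_i)/F_i'(\gamma_i)>0$. The factors were chosen to make the following identity hold.

\begin{lemma}\label{lem:key}
For $n\ge1$ and $0<\tau\le1$,
$$\prod_{j\in\V}\Big(\dot\gamma_j(\tau)\,Q^j(\bg(\tau))\Big)=\big(\tau^{n-1}Q(\bt)\big)^n\,.$$
\end{lemma}
\begin{proof}
Collect the terms on the left that involve $\gamma_i$. By \eqref{eq:ode} with $d=n-1$ and by \eqref{eq:curve}, their product is
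$$\dot\gamma_i\prod_{j\ne i}F_{f_i^j}(\gamma_i)=\dot\gamma_i\,F_i'(\gamma_i)\,F_i(\gamma_i)^{n-1}=\tau^{n-1}F_i(t_i)^n\,.$$
Now multiply over $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use induction on $n$. For $n=0$ both sides equal $1$. Let $n\ge1$. Then $K(\bg(0))=0$. Indeed, if $f_j(\emptyset)=1$ for some $j$, then $\gamma_j(0)=-1$ and Lemma \ref{lem:freeze} applies. Otherwise $\bg(0)=\mathbf 0$ and the empty set is not sufficient.

For $0<\tau\le1$, apply in turn Lemma \ref{lem:freeze}, the induction hypothesis, the inequality of arithmetic and geometric means, and Lemma \ref{lem:key}:
\begin{equation}\label{eq:chain}
\begin{aligned}
\frac{d}{d\tau}K(\bg)=\sum_j\dot\gamma_jK^j(\bg)&\ge\sum_j\dot\gamma_jQ^j(\bg)\\
&\ge n\Big(\prod_j\dot\gamma_jQ^j(\bg)\Big)^{1/n}=n\tau^{n-1}Q(\bt)\,.
\end{aligned}
\end{equation}
Integrating over $(0,1]$ gives $K(\bt)\ge Q(\bt)$.
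\end{proof}

Equality is inherited when players are frozen.

\begin{proposition}\label{prop:equality}
If $K(\bt)=Q(\bt)$ at a positive vector $\bt$, then $K^j(\bt)=Q^j(\bt)=\partial_jQ(\bt)$ for every player $j$.
\end{proposition}
\begin{proof}
By Theorem \ref{thm:main}, $\bt$ is an interior minimum of $K-Q$, so $K^j=\partial_jK=\partial_jQ$ at $\bt$. Since $\dot\gamma_j(1)=Q/\partial_jQ$, Lemma \ref{lem:key} at $\tau=1$ reads $\prod_jQ^j=\prod_j\partial_jQ$. Hence $\prod_jK^j=\prod_jQ^j$, and the claim follows from $K^j\ge Q^j>0$.
\end{proof}

The next section shows that the bound is attained by coordination games on cliques. It is also attained by games of a quite different kind.

\begin{example}
Let the players be the nonzero vectors of a finite vector space, and let $f_i(\S)=1$ when $i$ lies in the span of $\S$. The sufficient control sets are the spanning sets. We claim that $K=Q$ at every constant positive vector.

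More generally, freeze any set of players and let $L$ be its span. We show, by induction on the number of remaining players, that $K=Q$ at every admissible $\bt$ that is constant outside $L$. The linear automorphisms fixing $L$ pointwise preserve the game and act transitively on the players outside $L$. Hence $\bg(\tau)$ is constant outside $L$, and by induction the first inequality in \eqref{eq:chain} is an equality. By the same symmetry, the terms $\dot\gamma_jQ^j(\bg)$ with $j\notin L$ coincide. A player $j\in L$ has $f_j\equiv1$ and is irrelevant to all others, so her term is $\tau^{n-1}Q(\bt)$ by Lemma \ref{lem:factor}. Lemma \ref{lem:key} now forces all terms to have this value, and the second inequality is an equality too.
\end{example}

\section{Random targeting in network coordination games}\label{sec:networks}

Consider a directed graph on $\V$ without self-loops, with link weights $W_{ij}\ge0$ and $w_i=\sum_jW_{ij}$. The \emph{network coordination game} with thresholds $\theta_i\in[0,1]$ has the rules
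$$f_i(\S)=1\quad\Longleftrightarrow\quad\sum_{j\in\S}W_{ij}\ge\theta_iw_i\,.$$
Undirected graphs correspond to symmetric $W$. We first treat unit weights, for which the factors are known exactly, and then general weights, for which we estimate them.

\subsection{Unweighted network coordination games}

Let $W_{ij}\in\{0,1\}$. Player $i$ has $d_i$ out-neighbors and needs $r_i=\lceil\theta_id_i\rceil$ of them. She is unable to switch to $1$ exactly when at least $k_i=d_i+1-r_i$ of them play $0$. Call a nonempty set $\mc C$ \emph{blocking} if every $i\in\mc C$ has at least $k_i$ out-neighbors in $\mc C$.

A set is sufficient if and only if its complement contains no blocking set. Indeed, no member of an untargeted blocking set can be the first to switch. Conversely, if switching stops before everybody plays $1$, the remaining players form a blocking set. This is the cohesiveness criterion of \cite{Morris}.

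\begin{theorem}\label{thm:graph}
For a network coordination game on an unweighted directed graph and every $\bp\in(0,1)^{\V}$,
\begin{equation}\label{eq:graph}
P(\bp)\ \ge\ \prod_{i\in\V}\PP\big(\Bin(d_i+1,p_i)\ge r_i\big)^{1/(d_i+1)}\,.
\end{equation}
If $1\le r_i\le d_i$ for all $i$, then equality holds if and only if the graph is a disjoint union of undirected cliques, on each of which $r_i$ and $p_i$ are constant.
\end{theorem}
\begin{proof}
Let $t_i=p_i/(1-p_i)$. By Lemma \ref{lem:factor}(ii) and (iii), $F_i(t_i)/(1+t_i)$ is the $i$-th term of the product. Hence \eqref{eq:graph} follows from Theorem \ref{thm:main} and \eqref{eq:P}. On a clique with a common value $r$, the sufficient control sets are those of size at least $r$, so the stated unions give equality.

Conversely, assume equality and $1\le r_i\le d_i$, so that $1\le k_i\le d_i$. Put $q_i=1-p_i$. For $\U\subseteq\V$, let $K_\U$ and $P_\U$ refer to the game in which all players outside $\U$ are frozen. Thus $P_\U$ is the probability that the untargeted players of $\U$ contain no blocking set. By repeated use of Proposition \ref{prop:equality}, equality holds in each of these games, and
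$$K_{\U\setminus\{i\}}(\bt)/K_\U(\bt)=F'(t_i)/F(t_i)\,,\qquad i\in\U\,,$$
where $F$ is the factor of $i$ in the game on $\U$. If $i$ has exactly $k_i$ out-neighbors in $\U$, she needs one of them, so $F(t)^{k_i+1}=(1+t)^{k_i+1}-1$. In that case we obtain
\begin{equation}\label{eq:ratio}
P_\U=\big(1-q_i^{k_i+1}\big)P_{\U\setminus\{i\}}\,.
\end{equation}

Call $\U$ a \emph{star at $i$} if it consists of $i$ and $k_i$ of her out-neighbors. For such a set, \eqref{eq:ratio} gives $P_\U<P_{\U\setminus\{i\}}$. So some $\mc X\subseteq\U$ contains a blocking set while $\mc X\setminus\{i\}$ does not. Every blocking subset of $\mc X$ contains $i$, hence also $k_i$ of her out-neighbors, and so equals $\U$. This shows that $\mc X=\U$ and that every star is a minimal blocking set.

Let $j$ belong to a star $\U$ at $i$. Since $\U$ is blocking, it contains a star at $j$, which equals $\U$ by minimality. Therefore $k_j=k_i$, and $j$ links to every other member of $\U$. Moreover, $P_\U=1-\prod_{l\in\U}q_l$ and $P_{\U\setminus\{j\}}=1$. So \eqref{eq:ratio} gives $q_j^{k_i+1}=\prod_{l\in\U}q_l$ for all $j\in\U$, and $q_j$ is constant on $\U$. Every link lies in a star. Hence the graph is undirected, and $k_i=k$ and $q_i=q$ are constant on each connected component.

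Consider one component. If $k\ge2$, any two neighbors of a node lie in a common star and so are adjacent. If $k=1$, suppose that $j$ has two non-adjacent neighbors $i$ and $l$, and let $\U=\{i,j,l\}$. Then \eqref{eq:ratio} gives $P_\U=(1-q^2)^2$, whereas directly $P_\U=1-2q^2+q^3$. This is impossible for $0<q<1$. In both cases the component is a clique, and $r_i=d_i+1-k$ is constant on it.
\end{proof}

\begin{example}
Some instances of \eqref{eq:graph} are the following.
\begin{itemize}
\item Let $p_i=p\to0$. The left side has order $p^M$, where $M$ is the minimum size of a sufficient control set. Comparing exponents recovers \eqref{eq:ABW}.
\item Let $r_i=d_i$. The complements of sufficient control sets are the sets inducing no directed cycle. Taking $\lambda_i=1/t_i$ gives \eqref{eq:LS} for undirected graphs. It also extends \eqref{eq:LS} to the acyclic sets of any directed graph, with $d_i$ the out-degree.
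\item Let the graph be undirected and $r_i=(d_i-k)^+$ for an integer $k\ge0$. The complements of sufficient control sets are the sets $\mc I$ that induce a $k$-degenerate subgraph. For positive $\lambda_i$ we obtain a counting version of the Alon--Kahn--Seymour theorem:
$$\sum_{\mc I}\prod_{i\in\mc I}\lambda_i\ \ge\ \prod_i\Big(\sum_{m=0}^{k+1}\binom{d_i+1}{m}\lambda_i^m\Big)^{1/(d_i+1)}\,.$$
For instance, a cubic graph has at least $11^{n/4}$ induced forests, the empty one included. Only disjoint unions of $4$-cliques have exactly that many.
\end{itemize}
\end{example}

We now return to the stationary distribution \eqref{eq:mu}. The simulations in \cite{CDF} concern the \emph{majority game}, in which $\theta_i=1/2$ for all $i$.

\begin{corollary}\label{cor:mu}
For the majority game on any unweighted graph, $0<\eps\le1$, and $x\ge0$,
$$\mu^\eps\big(|\S|\ge n/2+x\big)\ \le\ \eps^x\prod_i(d_i+2)^{1/(d_i+1)}\,.$$
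\end{corollary}
\begin{proof}
Here $r_i=\lfloor(d_i+1)/2\rfloor$, so $\binom{d_i+1}{r_i}\ge2^{d_i+1}/(d_i+2)$. Keeping only the term $m=r_i$ in Lemma \ref{lem:factor}(iii) gives $F_i(\eps)\ge2\sqrt\eps\,(d_i+2)^{-1/(d_i+1)}$. The sets of size at least $n/2+x$ have total weight at most $2^n\eps^{n/2+x}$. Divide by $K_\eps\ge\prod_iF_i(\eps)$.
\end{proof}

Thus, for fixed $\eps<1$ and minimum degree $d\ge2$, the stationary mean size is at most $n/2+O(n\log d/d)$. When the minimum degree is linear in $n$, this is $n/2+O(\log n)$, while the optimum on the complete graph is $\lfloor n/2\rfloor$. The corollary says nothing about the time needed to approach stationarity.

\subsection{Weighted network coordination games}

For general rules we have no closed form for the factor, but it can be bounded in terms of a single number. Given a rule $f$ on $\D$, put $\D$ and one extra element in uniformly random order, and let $\mc B$ be the set that precedes the extra element. Define
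$$s_f=\PP(f(\mc B)=0)\,.$$
Monotonicity of $f$ gives $s_{f^j}\le s_f$. If $f(\emptyset)=0$ and $|\D|=d$, conditioning on the first element gives
\begin{equation}\label{eq:s}
(d+1)s_f=1+\sum_{j\in\D}s_{f^j}\,.
\end{equation}
Let $G_s(t)=\big((1+t)^{1/s}-1\big)^s$ for $s>0$, and $G_0(t)=1+t$.

\begin{lemma}\label{lem:G}
For every rule $f$ and every $t>0$, we have $F_f(t)\ge G_{s_f}(t)$.
\end{lemma}
\begin{proof}
With $q=1/(1+t)$, we can write
\begin{equation}\label{eq:logG}
\log G_s(t)=\log(1+t)+s\log\big(1-q^{1/s}\big)\,.
\end{equation}
The last term is the perspective of the concave function $x\mapsto\log(1-q^x)$, and it tends to $0$ as $s\to0$. Hence $\log G_s(t)$ is concave in $s\ge0$.

We use induction on $d$. If $f(\emptyset)=1$, both sides equal $1+t$. Otherwise $s=s_f>0$, and by concavity
$$\log G_{s_{f^j}}\ge\frac{s_{f^j}}{s}\log G_s+\Big(1-\frac{s_{f^j}}{s}\Big)\log G_0\,.$$
Sum over $j$ and use \eqref{eq:s} and the induction hypothesis. This gives
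$$\prod_{j\in\D}F_{f^j}\ \ge\ G_s^{\,d+1-1/s}\,G_0^{1/s-1}=G_s^{\,d}\,G_s'\,,$$
where the equality comes from differentiating $G_s^{1/s}=G_0^{1/s}-1$ in $t$. Integrating from $0$ to $t$ yields $F_f^{d+1}\ge G_s^{d+1}$.
\end{proof}

\begin{theorem}\label{thm:weighted}
In every finite super-modular game with binary actions, with $s_i=s_{f_i}$ and $\bp\in(0,1)^\V$,
$$P(\bp)\ \ge\prod_{i:\,s_i>0}\big(1-(1-p_i)^{1/s_i}\big)^{s_i}\,.$$
In particular, consider a network coordination game with arbitrary nonnegative weights and all thresholds at most $1/2$. Then $P(\bp)\ge\prod_i\sqrt{p_i(2-p_i)}$, and there are at least $3^{n/2}$ sufficient control sets. The majority game on a perfect matching has exactly $3^{n/2}$.
\end{theorem}
\begin{proof}
The first inequality follows from Theorem \ref{thm:main}, Lemma \ref{lem:G}, and \eqref{eq:P}. If $\theta_i\le1/2$, then $f_i$ equals $1$ on $\mc B$ or on its complement in $\V\setminus\{i\}$. These two sets have the same distribution, so $s_i\le1/2$. The right side of \eqref{eq:logG} is non-increasing in $s$, so each $s_i$ may be replaced by $1/2$. Taking $p_i=1/2$ gives the count. In a perfect matching, a set is sufficient exactly when it meets every pair.
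\end{proof}

\section{A distributed algorithm for sampling control sets}\label{sec:alg}

Theorem \ref{thm:main} does not say where the sufficient control sets are, nor how many have a given size. Both questions can be addressed by reading \eqref{eq:chain} as a random experiment.

Fix an admissible $\bt$. Each player $j$ draws an independent label $U_j$, uniform on $(0,1)$, and ties are broken by a fixed order. Player $i$ lists the players with larger labels as $j_1,\dots,j_{l-1}$, in decreasing order of label, and puts $j_l=i$ and $U_{j_0}=1$. She starts with $z_0=t_i$ and $g_1=f_i$, and for $h=1,\dots,l$ she computes $z_h$ from
\begin{equation}\label{eq:alg}
F_{g_h}(z_h)=\frac{U_{j_h}}{U_{j_{h-1}}}\,F_{g_h}(z_{h-1})\,,\qquad\text{where } g_{h+1}=(g_h)^{j_h}\text{ for }h<l\,.
\end{equation}
She joins the output set $\S$ if and only if $z_l>0$. Note that $a_{g_h}<z_h\le z_{h-1}$ at every step.

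By Lemma \ref{lem:factor}(ii), a player who is irrelevant to $f_i$ can be dropped from the list: she leaves the factor unchanged, and the ratios in \eqref{eq:alg} telescope. So player $i$ needs only her own label and those of the players relevant to her. On a network this takes one round of communication. On an unweighted network, each step amounts to inverting one of the polynomials in Lemma \ref{lem:factor}(iii). For general rules we make no claim about the cost of evaluating the factors.

For $t>a_f$, put $\sigma_f(t)=t^+F_f'(t)/F_f(t)$, and write $\sigma_i=\sigma_{f_i}(t_i)$.

\begin{theorem}\label{thm:alg}
For every finite super-modular game with binary actions and every positive $\bt$, the output $\S$ of the algorithm
\begin{enumerate}
\item[(i)] is a sufficient control set;
\item[(ii)] contains each player $i$ with probability $\sigma_i$;
\item[(iii)] has entropy $H(\S)\ge\log Q(\bt)-\sum_i\sigma_i\log t_i$.
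\end{enumerate}
\end{theorem}
\begin{proof}
(i) If $i\notin\S$, then $a_{g_l}<z_l\le0$. So $g_l(\emptyset)=1$, which means $f_i(\{j_1,\dots,j_{l-1}\})=1$. Hence the players outside $\S$ can switch in decreasing order of label.

For the other two parts we use induction on $n$, over all admissible $\bt$. The player $J$ with the largest label is uniform on $\V$, and her label $T$ is independent of $J$, with density $n\tau^{n-1}$. Given $(J,T)=(j,\tau)$, the other labels divided by $\tau$ are independent and uniform, and the first step of every player $i$ gives $z_1=\gamma_i(\tau)$. Thus $j\in\S$ exactly when $\gamma_j(\tau)>0$, and $\S\setminus\{j\}$ is distributed as the output for $\Gamma^j$ with input $(\gamma_i(\tau))_{i\ne j}$.

(ii) If $t_i\le0$, then $i\notin\S$ and $\sigma_i=0$. Let $t_i>0$ and $\Pi=\prod_{j\ne i}F_{f_i^j}=F_i^{n-1}F_i'$. By induction and the substitution $x=\gamma_i(\tau)$,
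\begin{align*}
\PP(i\in\S)&=\int_0^1\tau^{n-1}\Big(\mathbf 1_{\{\gamma_i(\tau)>0\}}+\sum_{j\ne i}\sigma_{f_i^j}(\gamma_i(\tau))\Big)\,d\tau\\
&=\frac1{F_i(t_i)^n}\int_0^{t_i}\big(\Pi(x)+x\Pi'(x)\big)\,dx=\frac{t_i\,\Pi(t_i)}{F_i(t_i)^n}=\sigma_i\,.
\end{align*}

(iii) For a probability vector $\nu$ and a nonnegative vector $v$, both indexed by the subsets of $\V$, let
$$\Phi(\nu,v)=\sum_{\mc R:\,\nu(\mc R)>0}\nu(\mc R)\log\frac{v(\mc R)}{\nu(\mc R)}\ \in[-\infty,\infty)\,.$$
This is minus a relative entropy, so it is jointly concave and upper semicontinuous. It is non-decreasing in $v$, and $\Phi(\nu,cv)=\Phi(\nu,v)+\log c$ for $c>0$. Let $\nu$ be the law of $\S$, and let
$$v_{\bt}(\mc R)=\prod_{i\in\mc R}t_i^+\prod_{i\notin\mc R}\min\{1,1+t_i\}\,.$$
We prove that $\Phi(\nu,v_\bt)\ge\log Q(\bt)$ for all admissible $\bt$. For positive $\bt$ this is the claim, by (ii). For $n=0$ both sides vanish.

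Let $n\ge1$, and let $\nu_{j,\tau}$ be the law of $\S$ given $(J,T)=(j,\tau)$. Discard the finitely many $\tau$ at which some $\gamma_j$ vanishes. The measure $\nu_{j,\tau}$ is carried by the sets $\mc R$ that contain $j$ if $\gamma_j>0$, and by those that omit $j$ if $\gamma_j<0$. On these sets, $\partial_jv_{\bg}(\mc R)$ is the product defining $v_{\bg}(\mc R)$ with its $j$-th term deleted. So the induction hypothesis gives
$$\Phi(\nu_{j,\tau},\partial_jv_{\bg})\ge\log Q^j(\bg)\,.$$
Put
$$\bar\nu_\tau=\frac1n\sum_j\nu_{j,\tau}\,,\qquad\bar v_\tau=\frac1n\sum_j\tau^{1-n}\dot\gamma_j\,\partial_jv_{\bg}=\frac1{n\tau^{n-1}}\frac{d}{d\tau}v_{\bg(\tau)}\,.$$
By concavity and Lemma \ref{lem:key},
$$\Phi(\bar\nu_\tau,\bar v_\tau)\ge\frac1n\sum_j\log\big(\tau^{1-n}\dot\gamma_jQ^j(\bg)\big)=\log Q(\bt)\,.$$
The set $\{\Phi\ge\log Q(\bt)\}$ is closed and convex. It therefore contains the mean of $(\bar\nu_T,\bar v_T)$, which is $(\nu,v_\bt-v_{\bg(0)})$. Since $v_{\bg(0)}\ge0$, monotonicity in $v$ completes the proof.
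\end{proof}

When $t_i=\eps$ for all $i$, part (iii) says that the relative entropy of the output law with respect to $\mu^\eps$ is at most $\log(K/Q)$. So the algorithm samples $\mu^\eps$ exactly whenever Theorem \ref{thm:main} is tight.

If each player influences few others, the size of the output is concentrated. This allows us to count the sufficient control sets of a single size $m$. We denote their number by $N_m$.

\begin{theorem}\label{thm:size}
Consider a super-modular game with binary actions and $n\ge4$ players, each of whom is relevant to at most $\Delta$ others. Put $\eta=3(\Delta+1)\sqrt n\,\log^{3/2}(n+1)$.
\begin{enumerate}
\item[(i)] If $\bt$ is positive and $m$ is an integer with $|m-\sum_i\sigma_i|\le1/2$, then
$$\log N_m\ \ge\ \log Q(\bt)-\sum_i\sigma_i\log t_i-\eta\,.$$
\item[(ii)] Suppose the game is a coordination game on an unweighted undirected $d$-regular graph, with $r_i=r\in\{1,\dots,d\}$ for all $i$ and $\Delta=d$. Suppose also that $d+1$ divides $n$, and let $N_m^*$ be the count for $n/(d+1)$ disjoint cliques with the same $d$ and $r$. Then $N_m\ge e^{-\eta}N_m^*$ for every $m$.
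\end{enumerate}
\end{theorem}
\begin{proof}
(i) We use the bounded differences inequality \cite{McD}: if $Y$ is a function of $n$ independent variables that changes by at most $c$ when one variable is changed, then $\PP(Y\le\EE Y-b)\le\exp(-2b^2/(nc^2))$ for $b>0$. Changing one label changes the membership in $\S$ of at most $\Delta+1$ players. Take $b=(\Delta+1)\sqrt{n\log(n+1)}$. Then every function $Y$ of $\S$ that is $1$-Lipschitz in the Hamming distance satisfies
\begin{equation}\label{eq:conc}
\PP(Y\le\EE Y-b)\le(n+1)^{-2}\,.
\end{equation}

By Theorem \ref{thm:alg}(ii), $\EE|\S|$ is within $1/2$ of $m$. So $0\le m\le n$, and Markov's inequality gives $\PP(|\S|\le m)\ge1/(2n+2)$. Together with \eqref{eq:conc} for $Y=|\S|$, this yields
$$\PP\big(m-b-\tfrac12\le|\S|\le m\big)\ge\frac1{2(n+1)}-\frac1{(n+1)^2}>\frac1{(n+1)^2}\,.$$
On this event, adding at most $b+1/2$ players to $\S$ gives a sufficient control set of size $m$. In particular $N_m\ge1$. Let $Y$ now be the Hamming distance from $\S$ to the nearest such set. Then $\PP(Y\le b+1/2)>(n+1)^{-2}$, so \eqref{eq:conc} forces $\EE Y\le2b+1/2$.

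The set $\S$ is determined by the value of $Y$, a nearest sufficient control set of size $m$, and the $Y$ players in which the two sets differ. Since $b\ge3/2$, it follows that
$$H(\S)\le\log N_m+(1+\EE Y)\log(n+1)\le\log N_m+3b\log(n+1)=\log N_m+\eta\,.$$
Now apply Theorem \ref{thm:alg}(iii).

(ii) Let $m_0=rn/(d+1)$. The claim is trivial unless $m_0\le m<n$. All players have the same factor $F$ and the same function $\sigma$, and Lemma \ref{lem:factor} gives $F(t)^n=\sum_lN_l^*t^l$. Hence $n\sigma(t)$ is the mean of $l$ under weights proportional to $N_l^*t^l$. It is continuous, is at least $m_0$, and tends to $m_0$ as $t\to0$ and to $n$ as $t\to\infty$.

If $m>m_0$, choose $t$ with $n\sigma(t)=m$. If $m=m_0$, choose $t\le1$ with $n\sigma(t)\le m+1/2$. In both cases
$$n\log F(t)-n\sigma(t)\log t\ \ge\ \log N_m^*+\big(m-n\sigma(t)\big)\log t\ \ge\ \log N_m^*\,,$$
and (i) applies with $t_i=t$ for all $i$.
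\end{proof}

For fixed $d$ we have $\eta=o(n)$. Disjoint cliques therefore minimize the exponential growth rate of the number of sufficient control sets at every density.

\section{Conclusion}\label{sec:conclusion}

We have shown that, in a finite super-modular game with binary actions, the players' best response rules taken one at a time already force a supply of sufficient control sets, however the players are wired together. On unweighted graphs the resulting bound is explicit and is attained by homogeneous cliques. It gives a guarantee for the stationary distribution of \cite{CDF} at fixed $\eps$, and it is witnessed by a one-round distributed algorithm.

Two sharper statements for regular graphs with a general common threshold are not settled here. One is whether the factor $e^{-\eta}$ can be removed from Theorem \ref{thm:size}(ii). The other is whether disjoint cliques maximize the mean of $|\S|/n$ under $\mu^\eps$ for every $\eps$. It would also be interesting to describe all the games for which Theorem \ref{thm:main} is tight, a class that includes both homogeneous cliques and finite vector spaces.

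\end{document}
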